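\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bit}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}

\title{Hardness of Learning Monotone Circuits Without Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, direct proof of the main results of Cavalar, de Rezende, Gray
and Santhanam~\cite{CRGS}. Assuming the Randomised Exponential-Time Hypothesis
(rETH):
\begin{enumerate}
\item PAC-learning monotone formulas of size $N$ on $N$ variables by monotone
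circuits, of whatever size, takes time $N^{\Omega(\log N)}$.
\item For every $\delta>0$, given labelled examples of total length $I$, it
takes time $I^{\Omega(\log I)}$ to approximate the least size of a consistent
monotone circuit within a factor $I^{1-\delta}$.
\end{enumerate}
The proof uses no proof complexity, lifting theorem or sunflower lemma.
Polynomial interpolation turns an unsatisfiable formula into a $k$-wise uniform
distribution. Shearer's lemma then lets us replace a monotone circuit by a
constant-depth circuit, which such a distribution fools.
\end{abstract}

\section{Introduction}

\paragraph{Meta-Complexity}
How large is the smallest circuit that fits a given list of labelled examples?
Computing this number is $\mathsf{NP}$-hard~\cite{ILO}, and so is approximating
it within certain subpolynomial factors~\cite{Hirahara}. One would like to rule
out much coarser approximations under worst-case assumptions. Monotone circuits
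are a natural class to try, because the no-instances of a reduction have to
satisfy a circuit lower bound, and for this class we can prove such bounds.

\paragraph{Learning}
A learner has to find a small circuit that fits its examples, so the same
difficulty arises there. Cryptographic assumptions give hardness for arbitrary
hypotheses~\cite{KV}, whereas reductions from worst-case problems face
barriers~\cite{ABX}.

Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS} made progress on both
questions for monotone circuits. Building on Atserias and M\"uller~\cite{AM},
they map a 3-CNF $F$ to a formula that describes a layered refutation of $F$.
A Prover strategy bounds its Resolution depth when $F$ is satisfiable. A
decision-tree reduction from a pigeonhole principle on an expander bounds its
width from below when $F$ is unsatisfiable. Finally, an average-case adaptation
of a DAG-like lifting theorem~\cite{GGKS,dRV} carries this gap to monotone
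circuits. We show that none of these steps is needed.

\subsection{Our Results}

The first theorem contains Theorem~1.1 of~\cite{CRGS} and both items of its
formal version, Theorem~4.11. It places no limit on the size of the hypothesis,
and in the second item it improves the exponent from $\log\log N$ to
$(\log\log N)^2$.

\begin{theorem}\label{thm:pac}
Under rETH, PAC-learning $N$-variable monotone formulas by monotone circuits
takes time
\begin{enumerate}
\item $N^{\Omega(\log N)}$ for formulas of size $N$;
\item $N^{\Omega((\log\log N)^2)}$ for formulas of size
$(\log N)^{O(\log\log N)}$.
\end{enumerate}
\end{theorem}

The second is Theorem~1.2 of~\cite{CRGS}, in its formal version.

\begin{theorem}\label{thm:size}
Assume rETH and fix $c>1$ and $0<\gamma<1/2$. Given $O(N^c\log N)$ labelled
examples in $\bit^N$, of total length $I$, it takes time $I^{\Omega(\log I)}$
to tell apart the following cases:
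\begin{itemize}
\item some monotone formula of size at most $N$ fits all the examples;
\item no monotone circuit of size at most $N^c$ fits more than a $1/2+\gamma$
fraction of them.
\end{itemize}
Hence, for every $\delta>0$, approximating the least size of a consistent
monotone circuit, or formula, within a factor $I^{1-\delta}$ takes time
$I^{\Omega(\log I)}$.
\end{theorem}

Apart from textbook facts, we use Shearer's lemma and the two classical
polynomial approximations of constant-depth circuits~\cite{LMN,Braverman}.
None of these concerns monotone circuits or satisfiability. Our reduction is
randomised, and we do not reprove the auxiliary results of~\cite{CRGS} under
deterministic ETH.

The direct route also settles a quantitative point. In the July 2026 version
of~\cite{CRGS}, the proof of Theorem~4.6 bounds a formula size
$m^{O(d+\log n)}$ by $2^{O(d)}$, where the gadget size $m$ is of order $n$.
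As far as we can see, this drops a factor $\log n$ from the exponent, and
rebalancing the parameters gives only $N^{\Omega(\log N/\log\log N)}$. Our
gadget has size four, and we obtain $N^{\Omega(\log N)}$ as stated.

\subsection{Technical Overview}

\paragraph{Overall approach}
From an $n$-variable formula $F$ we sample a tuple $u$ of $2^{O(\sqrt n)}$
strings, called \emph{shares}. If $F$ is satisfiable, some $O(\sqrt n)$ of the
shares obey a fixed linear relation. If not, any $k$ of them are independent
and uniform, where $k$ is a polynomial in $n$ of our choice.

An example is a table with four columns and one row per share. A positive
example has each share in a random cell of its row, and the other cells empty.
A negative example has a random string in every cell. If there is a relation,
a monotone formula can test it on all $4^{O(\sqrt n)}$ choices of cells. This
layout is a form of the index gadget~\cite{RM}. Testing a monotone circuit on
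$k$-wise independent positive inputs and fully independent negative inputs
follows Harnik and Raz~\cite{HR}. The last step, from a gap between the two
cases to Theorems~\ref{thm:pac} and~\ref{thm:size}, is the sampling argument
of~\cite{CRGS}.

\paragraph{The shares}
Take a random polynomial that vanishes on the satisfying assignments, and
write it as a random sum with one term per block of variables. A share is one
term with its own block fixed. With $t$ blocks the shares have length about
$k^t$, which is slightly too large for $t=\sqrt n$. We therefore split twice,
with $O(n^{1/4})$ blocks each time.

Restrictions of a random polynomial serve as shares in key
distribution~\cite{Blundo}, and the guarantee is close to robust conditional
disclosure of secrets~\cite{ABNP}. Marx~\cite{Marx} creates a gap without PCPs
at a similar cost $k^{O(t)}$. We join the two levels by a random code, much as
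Siegel~\cite{Siegel} uses expanders for hashing.

\paragraph{The lower bound}
We use Razborov's approximation method~\cite{Razborov}, with constant-depth
circuits as approximators. Let $B$ be any set of full tables. We show that,
up to discarding a small part of $B$, a constant-depth circuit can usually
decide whether a partial table extends to a member of $B$. Doing this at every
gate yields one constant-depth test which certifies that the monotone circuit
rejects. The test passes about as often on $k$-wise uniform shares as on
uniform ones, by Braverman's theorem. Bounded independence against DNFs has
been used for monotone lower bounds before, inside a sunflower lemma;
see~\cite{CFMSY}.

\section{Preliminaries}

Logarithms are in base two. The \emph{density} of a subset of a finite space is
its probability under the uniform distribution.

\subsection{Basic Complexity}

A monotone circuit has binary AND and OR gates, and its leaves are variables
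or constants. Size is the number of nodes. The hypothesis rETH says that, for
some $\eta>0$, no bounded-error randomised algorithm decides $n$-variable 3SAT
in time $O(2^{\eta n})$. A task \emph{takes time} $N^{\Omega(g(N))}$ if, for
some $\eta>0$, no randomised algorithm performs it in time $O(N^{\eta g(N)})$.

A PAC-learner receives independent examples $(x,f(x))$, where $x$ has an
arbitrary unknown distribution. With probability at least $9/10$ it must output
a circuit with error at most $1/10$. Fixing these constants only strengthens a
lower bound.

\subsection{Entropy and Agreeing Families}

\begin{fact}[Shearer's lemma~\cite{CGFS}]
Let $W=(W_1,\dots,W_m)$ be a random variable with finite range. If a random set
$J\subseteq[m]$ contains each index with probability $\pi$, then
$\E_J H(W_J)\ge\pi H(W)$, where $H$ is Shannon entropy.
\end{fact}

We also need a crude bound of Erd\H{o}s--Ko--Rado type. The optimal bound for a
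single family is in~\cite{AK}.

\begin{lemma}\label{lem:agree}
Let $\mathcal F,\mathcal G\subseteq[4]^L$ have densities $f,g$. If every word of
$\mathcal F$ agrees with every word of $\mathcal G$ in at least $\ell$
positions, then $fg\le3^{-\ell}$.
\end{lemma}

\begin{proof}
Induct on $L$; the cases $L=0$ and $\ell=0$ are trivial. Let $f_i,g_i$ be the
densities of the sections with last letter $i$, and put $w_{ij}=3^\ell f_ig_j$.
By induction $w_{ii}\le3$, and $w_{ij}\le1$ for $i\ne j$. So
$w_{ii}w_{jj}=w_{ij}w_{ji}\le1$ for $i\ne j$. If the largest $w_{ii}$ equals
$w>1$, then $\sum_iw_{ii}\le w+3/w\le4$, and otherwise this sum is clearly at
most $4$. Hence $3^\ell fg=\frac1{16}\sum_{i,j}w_{ij}\le1$.
\end{proof}

\subsection{Bounded Independence}

Let $\Sigma$ be a finite alphabet. A random $u\in\Sigma^L$ is
\emph{$k$-wise uniform} if any $k$ or fewer coordinates are independent and
uniform. An \emph{$\ell$-local circuit} has NOT gates and unbounded fan-in AND
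and OR gates, and each leaf is an arbitrary Boolean function of at most $\ell$
coordinates. The following is Braverman's theorem~\cite{Braverman} for an
arbitrary alphabet. Appendix~\ref{app} gives the short derivation from his
lemmas.

\begin{theorem}\label{thm:braverman}
For all $\Delta$ and $\gamma>0$ there is a constant $c$, independent of
$\Sigma$ and $L$, with the following property. Let $G$ be an $\ell$-local
circuit of depth $\Delta$ and size at most $S$, where $\ell,S\ge2$. If $u$ is
$k$-wise uniform with $k\ge(\ell\log S)^c$, and $U$ is uniform, then
$\Pr[G(u)=1]\ge\Pr[G(U)=1]-\gamma$.
\end{theorem}

\section{Shares of a Formula}\label{sec:shares}

Let $F$ be a 3-CNF on $n$ variables. Fix positive integers $k=n^{O(1)}$ and $r$
with $\log n\le r\le n^{1/4}$, and put $b=\lceil n/r^2\rceil$. Since
$b\ge\sqrt n$, we have $n^{O(r)}=2^{o(b)}$. Add unused variables so that $F$
has $r^2b$ of them.

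\subsection{Splitting a Polynomial}

Let $\K=\F_2(\theta)$ be the field with $2^{4rb}$ elements. Read a string $z$
of at most $4rb$ bits as the element $[z]=\sum_jz_j\theta^{j-1}$.

Let $z_1,\dots,z_t$ be blocks of variables of a common length at most $4rb$.
A \emph{polynomial} in these blocks will mean a formal linear combination of
the products
\[
 \prod_{i=1}^t\mu_i(z_i)\,[z_i]^{a_i},
\]
where $0\le a_i<4k$ and $\mu_i$ is a multilinear monomial of degree at most $3$
in the bits of $z_i$. The coefficients lie in a finite-dimensional $\K$-space
$E$. Thus the polynomials form a space $V^{\otimes t}\otimes E$, where $V$ is
the space for one block and has dimension $n^{O(1)}$.

A \emph{grid} is a set of points $S_1\times\dots\times S_t$ with all
$|S_i|\le2k$. A \emph{mask} is a uniformly random polynomial in
$[z_1],\dots,[z_t]$ alone, of degree less than $2k$ in each. By interpolation,
the values of a mask on any grid are independent and uniform.

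To \emph{split} a polynomial $p$, choose polynomials $p_1,\dots,p_t$ uniformly
subject to $\sum_ip_i=p$. The \emph{share} $(i,z)$ is $p_i$ with its $i$th
block set to $z$; it is an element of $V^{\otimes(t-1)}\otimes E$. Evaluating
and adding the shares $(1,z_1),\dots,(t,z_t)$ recovers $p(z_1,\dots,z_t)$. This
recovery map is linear and onto $E$.

\begin{lemma}\label{lem:split}
Let $S_1,\dots,S_t$ have size at most $2k$. The joint law of the shares $(i,z)$
with $z\in S_i$ depends only on the values of $p$ on
$S_1\times\dots\times S_t$. If $p$ is random and these values are independent
and uniform, then so are those shares.
\end{lemma}

\begin{proof}
The evaluations at the points of $S_i$ are linearly independent functionals on
$V$, by interpolation. Extend them to a basis of the dual of $V$. In these $t$
bases a polynomial is a $t$-dimensional array with entries in $E$. Its values
on the grid form a subarray, and the share $(i,z)$ is a slice of the array
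$p_i$.

The entries of $p$ are split independently of one another. At a position
outside the grid, the shares reveal at most $t-1$ of the $t$ summands, and these
are uniform whatever $p$ is. At a position in the grid they reveal all $t$
summands, which are uniform subject to adding up to the value of $p$. Both
claims follow.
\end{proof}

\subsection{The Construction}

\paragraph{The code}
Choose a uniformly random univariate polynomial $P$ over $\K$ of degree less
than $2k$. A pair $(Z,W)\in\bit^{rb}\times\bit^{4rb}$ is a \emph{codeword} if
$[W]=P([Z])$. The reduction chooses $P$ once. All other random choices are made
afresh by the sampler.

\paragraph{The outer split}
Cut an assignment $x$ into $r$ blocks of $rb$ bits. For each clause $\kappa$ of
$F$, let $\bar\kappa(x)$ be the polynomial of degree at most $3$ that is $1$ if
$x$ falsifies $\kappa$ and $0$ otherwise. Take independent $\K$-valued masks
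$\rho_\kappa$ and split
\[
 p=\sum_\kappa\bar\kappa\cdot\rho_\kappa .
\]
Write $\sigma_g(Z)\in E:=V^{\otimes(r-1)}$ for the share $(g,Z)$. We keep
$\sigma_g$ as a polynomial in $Z$ and never list its values.

\paragraph{The inner split}
Cut $(Z,W)$ into $5r$ blocks $z_1,\dots,z_{5r}$ of $b$ bits. For each
$g\in[r]$, take a fresh $E$-valued mask $\rho_g$ in these blocks and put
\[
 q_g(Z,W)=\sigma_g(Z)+\bigl([W]-P([Z])\bigr)\cdot\rho_g(Z,W).
\]
Since $[Z]$ and $[W]$ are linear combinations of the $[z_i]$, this is a
polynomial in the $5r$ blocks. Split each $q_g$ independently. The output $u$
lists the shares $(i,z)$ of $q_g$, for all $g\in[r]$, $i\in[5r]$ and
$z\in\bit^b$.

\begin{theorem}\label{thm:shares}
The tuple $u$ consists of $L=5r^22^b$ shares of $\lambda=n^{O(r)}$ bits each,
and can be sampled in time $2^{O(b)}$.
\begin{enumerate}
\item If $F$ is satisfiable, then for every $P$ there is a nonempty set of bit
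positions, lying within $5r^2$ shares, on which $u$ always has even parity.
\item If $F$ is unsatisfiable, then with probability $1-o(1)$ over $P$ the
tuple $u$ is $k$-wise uniform over $\bit^\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every polynomial above is described by $n^{O(r)}$ bits, which gives the size and
time bounds.

Suppose $x=(Z_1,\dots,Z_r)$ satisfies $F$, and complete each $Z_g$ to a codeword
$(Z_g,W_g)$. From $5r$ shares of $q_g$ we recover
$q_g(Z_g,W_g)=\sigma_g(Z_g)$. From these $r$ values we recover $p(x)$, which is
$0$. The combined map is linear and onto $\K$, so its first output bit is the
required parity.

Now suppose $F$ is unsatisfiable. Call $P$ \emph{good} if every product of $5r$
sets of at most $k$ blocks contains fewer than $2k$ codewords. The values of $P$
at $2k$ distinct points are independent and uniform. A union bound over $2k$
strings $Z$, and over $4r$ sets for the blocks of $W$, shows that $P$ fails to
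be good with probability at most
\[
 2^{2rbk}\cdot2^{4rbk}\cdot(k/2^b)^{8rk}=(k^4/2^b)^{2rk}=o(1).
\]

Fix a good $P$ and at most $k$ shares of $u$. The chosen shares of $q_g$ define
a grid $\Gamma_g$, possibly empty, with sides of size at most $k$. Let $R_g$ be
the set of strings $Z$ whose codeword lies in $\Gamma_g$. Then $|R_g|<2k$.

Every point of the grid $R_1\times\dots\times R_r$ falsifies a clause, so the
masks $\rho_\kappa$ make the values of $p$ on this grid independent and uniform.
By Lemma~\ref{lem:split}, the $\sigma_g(Z)$ with $g\in[r]$ and $Z\in R_g$ are
independent and uniform. These are the values of the $q_g$ at the codewords in
the $\Gamma_g$. At every other point of $\Gamma_g$, the mask $\rho_g$ has a
nonzero multiplier. So all the values of all the $q_g$ on their grids are
independent and uniform. Applying Lemma~\ref{lem:split} to each $q_g$ finishes
the proof.
\end{proof}

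\section{Monotone Circuits and Bounded Independence}

Let $\Sigma=\bit^m$ and $L\ge2$. A \emph{table} is an $L\times4$ array over
$\Sigma$, with columns indexed by $\F_2^2$. A \emph{selection} $x=(\xi,u)$,
where $\xi\in(\F_2^2)^L$ and $u\in\Sigma^L$, is the partial table that has
$u_j$ in cell $(j,\xi_j)$ for each $j$ and is empty elsewhere. We encode both
by $8Lm$ bits: a bit of a filled cell becomes $01$ or $10$, and a bit of an
empty cell becomes $00$. Then $x\le y$ bitwise exactly when the table $y$
extends the selection $x$.

\begin{theorem}\label{thm:monotone}
For every $\gamma\in(0,1)$ there is a constant $c$ with the following property.
Let $s\ge2$, and let $u\in\Sigma^L$ be $k$-wise uniform with
$k\ge(\log(sL))^c$. Let $\xi$ be uniform and independent of $u$, and let $Y$ be
a uniform table. Then every monotone circuit $C$ of size at most $s$ satisfies
\[
 \Pr[C(\xi,u)=1]\le\Pr[C(Y)=1]+\gamma .
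\]
\end{theorem}

Call a pair of a selection $x$ and a table $y\ge x$ an \emph{edge}. The
\emph{shadow} $\partial B$ of a set $B$ of tables consists of the selections
that extend to a member of $B$. Both ends of a uniform edge are uniform, so
$\partial B$ has at least the density of $B$.

\subsection{A Removal Lemma}

Edge removal lemmas for product graphs are due to Dinur, Friedgut and
Regev~\cite{DFR} and to Friedgut and Regev~\cite{FR}. We need a polynomial
bound, which those papers do not provide. Our proof rests on the fact that
conditioning on a rectangle preserves conditional independence, as do the
entropy arguments for disjointness in~\cite{BM,BP}.

\begin{lemma}\label{lem:removal}
There is an absolute constant $c_0$ with the following property. Let $A$ be a
set of selections, $B$ a set of tables, and $0<\eps\le1/2$. If at most an
$\eps^{c_0}$ fraction of all edges lie in $A\times B$, then we can delete a set
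of density at most $\eps$ from each of $A$ and $B$ so that no edge remains
between them.
\end{lemma}

\begin{proof}
Suppose a fraction $2^{-t}>0$ of the edges lie in $A\times B$. We first show
that a constant proportion of them meet a small set of vertices.

Take a uniform edge $(X,Y)$, and let $\xi$ list the columns of $X$.
Independently choose a uniform nonzero $\alpha_j\in\F_2^2$ for each row $j$. Let
$Z$ be the partial table that keeps the two cells $\xi_j$ and $\xi_j+\alpha_j$
of each row of $Y$, without recording which is which. Given $Z$, the variables
$X$ and $Y$ are independent: one picks a filled cell in each row, and the other
fills the empty cells.

Now condition on $(X,Y)\in A\times B$. This preserves the conditional
independence, and $\alpha$ stays uniform and independent of $(X,Y)$. Write
$\D(\cdot)$ for the amount by which an entropy $H(\cdot)$ drops under this
conditioning. Then $\D$ obeys the chain rule, and $\D(X,Y,Z)=\D(X,Y)=t$. Also
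$\D(Z)\ge0$, since $Z$ was uniform. By conditional independence,
\begin{equation}\label{eq:markov}
 t=\D(X,Z)+\D(Y,Z)-\D(Z)\le\D(X)+\D(Z\mid X)+\D(Y)+\D(Z\mid Y).
\end{equation}
We bound the conditional terms by Shearer's lemma, which in both cases is an
equality before conditioning.
\begin{itemize}
\item Given $X$, the variable $Z$ amounts to $\alpha$ and the contents of one
of the three other cells in each row. Each such cell is read with probability
$1/3$. So $\D(Z\mid X)\le\frac13\D(Y\mid X)=\frac13(t-\D(X))$.
\item Given $Y$, it amounts to $\alpha$ and one bit per row, namely the coset
of $\xi_j$ modulo $\alpha_j$. Generate $\alpha_j$ by choosing a random basis of
$\F_2^2$ and then one of its two vectors. For fixed bases, the two coset bits
encode $\xi_j$, and each is read with probability $1/2$. So
$\D(Z\mid Y)\le\frac12\D(X\mid Y)=\frac12(t-\D(Y))$.
\end{itemize}
Since $\frac13+\frac12<1$, substituting into~\eqref{eq:markov} bounds $t$:
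\[
 t\le4\D(X)+3\D(Y).
\]

Say $\D(X)\ge t/7$; the case of $Y$ is the same. Let $\varphi(x)\le2^t$ be the
ratio of the conditioned probability of $x$ to its uniform probability. Then
$\D(X)=\E\log\varphi(X)$, with the expectation taken after conditioning. Hence
the set $\{x:\varphi(x)\ge2^{t/14}\}$ meets at least $1/14$ of the edges in
$A\times B$. Its density is at most $2^{-t/14}$.

Delete this set, and repeat until no edge is left. Each round raises $t$ by at
least $\log(14/13)$, so the deleted densities are bounded by a geometric series
with sum $O(\eps^{c_0/14})$. This is at most $\eps$ if $c_0$ is large enough.
\end{proof}

\subsection{Approximating a Shadow}

To test whether a selection lies in $\partial B$, we fill its empty cells at
random and then look at only a few of its own cells at a time. This is
reminiscent of the minimal fragments of Park and Pham~\cite{PP}.

\begin{lemma}\label{lem:shadow}
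Let $B$ be a set of tables and $0<\eps\le1/2$. There are a set $B'\subseteq B$,
with $B\setminus B'$ of density at most $\eps$, and a Boolean function $\Phi$ on
selections, such that:
\begin{enumerate}
\item all but a $3\eps$ fraction of the selections $x$ satisfy both implications
\[
 x\in\partial B'\ \Longrightarrow\ \Phi(x)=1\ \Longrightarrow\ x\in\partial B;
\]
\item for each $\xi$, the function $\Phi(\xi,\cdot)$ has an $\ell$-local
circuit of depth $2$ and size $L^{O(\ell)}$, where $\ell=O(\log(1/\eps))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tau=\eps^{c_0}$ and $M=\lceil\tau^{-1}\ln(1/\eps)\rceil$, and let $\ell$
be the least integer with $M3^{-\ell/2}\le\eps$. For a table $y$, say that
$(\xi,y)$ \emph{passes} if the following holds for every $T\subseteq[L]$ with
$|T|\le\ell$:
\begin{equation}\label{eq:pass}
 \text{some table in $B$ agrees with $y$ outside the cells $(j,\xi_j)$,
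 $j\notin T$.}
\end{equation}
Choose independent uniform tables $w_1,\dots,w_M$. For $x=(\xi,u)$, let
$w_i[x]$ be $x$ with its empty cells filled in from $w_i$. Set $\Phi(x)=1$ if
$(\xi,w_i[x])$ passes for some $i$. For fixed $\xi$, $w_i$ and $T$,
condition~\eqref{eq:pass} depends only on the $u_j$ with $j\in T$. This proves
item~2.

For the first implication, let $A$ be the set of selections that have less than
a $\tau$ fraction of their extensions in $B$. Lemma~\ref{lem:removal} applies to
$A$ and $B$. Let $B'$ be what remains of $B$; then $A\cap\partial B'$ has
density at most $\eps$. A pair $(\xi,y)$ with $y\in B$ always passes. So each
$x\notin A$ has $\Phi(x)=0$ with probability at most $(1-\tau)^M\le\eps$.

For the second, fix a table $y$. Call $\xi$ \emph{bad} if $(\xi,y)$ passes
although the selection that $\xi$ makes from $y$ is not in $\partial B$. Suppose
two bad words $\xi,\xi'$ agree exactly on a set $T$ with $|T|\le\ell$. The table
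given by~\eqref{eq:pass} for $\xi$ and $T$ then agrees with $y$ on every cell
$(j,\xi'_j)$, contradicting that $\xi'$ is bad. So any two bad words agree in
more than $\ell$ positions, and by Lemma~\ref{lem:agree} the bad words have
density at most $3^{-\ell/2}$. For uniform $x$, the table $w_i[x]$ is uniform
and independent of $\xi$. Hence the second implication fails with probability
at most $M3^{-\ell/2}\le\eps$.

The expected fraction of exceptional $x$ is at most $3\eps$. Fix
$w_1,\dots,w_M$ that achieve this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

Put $\eps=\gamma/(8s)$. Working up from the leaves, we give each node $g$ of $C$
a set of tables $B_g$ and a function $\Phi_g$. For a leaf, $B_g$ is the set of
tables it rejects. We let $\Phi_g$ be the indicator of $\partial B_g$, which
depends on at most one row. For a gate with children $g_1,g_2$, apply
Lemma~\ref{lem:shadow} to
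\[
 B_{g_1}\cap B_{g_2}\quad\text{if } g=g_1\vee g_2,
 \qquad\qquad
 B_{g_1}\cup B_{g_2}\quad\text{if } g=g_1\wedge g_2,
\]
and call the results $B_g$ and $\Phi_g$. Let $o$ be the output node. Define
$\Psi(x)=1$ if all of the following hold at $x$:
\begin{itemize}
\item $\Phi_o=1$;
\item $\Phi_g\le\Phi_{g_1}\wedge\Phi_{g_2}$ at every OR gate;
\item $\Phi_g\le\Phi_{g_1}\vee\Phi_{g_2}$ at every AND gate.
\end{itemize}

For every selection $x$, if $\Psi(x)=1$ then $C(x)=0$. Indeed, $\Phi_g(x)=1$
implies $g(x)=0$ at the leaves by monotonicity, and then at all gates by
induction.

Next let $X$ be a uniform selection. A table rejected by $C$ lies in $B_o$
unless it was deleted at some gate. So $B_o$, and hence $\partial B_o$, has
density at least $\Pr[C(Y)=0]-s\eps$. We always have
$\partial(B\cap B')\subseteq\partial B\cap\partial B'$ and
$\partial(B\cup B')=\partial B\cup\partial B'$. Therefore $\Psi(X)=1$ whenever
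$X\in\partial B_o$ and the implications of Lemma~\ref{lem:shadow} hold at every
gate. This gives
\[
 \Pr[\Psi(X)=1]\ge\Pr[C(Y)=0]-4s\eps=\Pr[C(Y)=0]-\gamma/2 .
\]

For each fixed $\xi$, the function $\Psi(\xi,\cdot)$ has an $O(\log s)$-local
circuit of constant depth and size $L^{O(\log s)}$. Apply
Theorem~\ref{thm:braverman} with error $\gamma/2$ and average over $\xi$:
\[
 \Pr[C(\xi,u)=0]\ge\Pr[\Psi(\xi,u)=1]\ge\Pr[\Psi(X)=1]-\gamma/2
 \ge\Pr[C(Y)=0]-\gamma .
\]
This is the claimed inequality. \qed

\section{Learning Lower Bounds Under rETH}

\subsection{From 3SAT to Gap Learning}

\begin{theorem}\label{thm:gap}
Fix $\gamma\in(0,1)$. Let $n$ be large and let $r$ be an integer with
$\log n\le r\le n^{1/4}$. Given an $n$-variable 3-CNF $F$, a randomised
algorithm running in time $2^{O(n/r^2)}$ outputs a circuit that samples labelled
examples of dimension $2^{O(n/r^2)}$, such that:
\begin{enumerate}
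\item if $F$ is satisfiable, some monotone formula of size $2^{O(r^2)}$ errs
with probability at most $2^{-n^2}$;
\item if $F$ is unsatisfiable, then with probability $1-o(1)$ over the
reduction, every monotone circuit of size at most $2^{n^2}$ is correct with
probability at most $1/2+\gamma/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The number $L$ of shares in Theorem~\ref{thm:shares} does not depend on $k$.
Choose $k=n^{O(1)}$ large enough for Theorem~\ref{thm:monotone} with
$s=2^{n^2}$. Draw $h=2n^2$ independent samples from Theorem~\ref{thm:shares},
all with the same $P$, and concatenate them share by share. This gives
$u\in\Sigma^L$ with $\Sigma=\bit^{h\lambda}$. With probability $1/2$ output the
selection $(\xi,u)$, for uniform $\xi$, with label $1$. Otherwise output a
uniform table with label $0$. The dimension is $8Lh\lambda=2^{O(n/r^2)}$.

If $F$ is unsatisfiable, then $u$ is $k$-wise uniform with probability $1-o(1)$
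over $P$. Item~2 follows from Theorem~\ref{thm:monotone}.

If $F$ is satisfiable, take the parity from Theorem~\ref{thm:shares}, which
involves $d\le5r^2$ rows. Our formula is an OR over the $4^d$ ways to choose a
cell in each of these rows. Each branch checks that the parity of the chosen
cells is even in all $h$ repetitions. A parity of at most $d\lambda$ bits has a
formula of size $O(d^2\lambda^2)$ in those bits and their negations, and the
encoding of a filled cell supplies both. So we get a monotone formula of size
$4^d\cdot O(hd^2\lambda^2)=2^{O(r^2)}$. It accepts every positive example, through
the branch given by $\xi$. It accepts a uniform table with probability at most
$4^d2^{-h}\le2^{-n^2}$.
\end{proof}

We use two settings of $r$. In each we append zeros to the examples to reach a
dimension $N$ of the stated order. This affects neither item of the theorem.
\begin{enumerate}
\item[(a)] $r=\lfloor n^{1/4}\rfloor$ and $N=2^{\Theta(\sqrt n)}$, with $N$ large
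enough that the formula has size at most $N$. Here $N^{\log N}=2^{\Theta(n)}$.
\item[(b)] $r=\lceil\log n\rceil$ and $N=2^{\Theta(n/\log^2n)}$. The formula has
size $(\log N)^{O(\log\log N)}$, and $N^{(\log\log N)^2}=2^{\Theta(n)}$.
\end{enumerate}

\begin{remark}
In setting~(a) the error in item~1 can be made zero, as the Monotone
Circuit-Formula Gap Learning problem of~\cite{CRGS} requires. Take
$h=8L\lambda$, and view a table as $4L\lambda$ vectors in $\F_2^h$. They are
linearly dependent with probability $o(1)$; when they are, output the all-zero
string in place of the table. The formula now rejects every negative example,
and all sizes are still $2^{O(\sqrt n)}$. After padding, this gives Theorem~4.6
of~\cite{CRGS}.
\end{remark}

\subsection{From Gap Learning to Circuit Size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Use setting~(a) and draw $\lceil KN^c\log N\rceil$ examples, for a large
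constant $K=K(c,\gamma)$. If $F$ is satisfiable, the formula fits all of them
with probability $1-o(1)$. Suppose $F$ is unsatisfiable. There are
$2^{O(N^c\log N)}$ monotone circuits of size at most $N^c$. By Hoeffding's
inequality and a union bound, with probability $1-o(1)$ none of them fits more
than a $1/2+\gamma$ fraction of the examples.

The instance has length $I=\Theta(N^{c+1}\log N)=2^{O(\sqrt n)}$. An algorithm
with running time $O(I^{\eta\log I})$ would thus decide 3SAT in time
$2^{O(\eta n)+o(n)}$, which contradicts rETH for small $\eta$. Finally, the gap
$N^{c-1}$ exceeds $I^{1-\delta}$ for large $N$ once $c>2/\delta$.
\end{proof}

\subsection{From Gap Learning to PAC-Learning}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Take $\gamma=1/5$, with setting~(a) for the first item and setting~(b) for the
second. If an item fails, then for arbitrarily small $\eta>0$ there is a learner
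that runs in time $T=O(2^{\eta n})$ in dimension $N$. Run it for at most $T$
steps on examples from Theorem~\ref{thm:gap}. Declare $F$ satisfiable if it
outputs a monotone circuit that is correct on at least $3/4$ of $n$ fresh
examples.

If $F$ is satisfiable, the learner's examples are within statistical distance
$T2^{-n^2}=o(1)$ of examples labelled by the formula. So with probability at
least $9/10-o(1)$ its output has accuracy at least $9/10-o(1)$, and we accept.
If $F$ is unsatisfiable, any monotone circuit it outputs has size at most
$T\le2^{n^2}$. With probability $1-o(1)$, all such circuits have accuracy at most
$3/5$ and we reject. The total time is $2^{O(\eta n)+o(n)}$, which contradicts
rETH.
\end{proof}

\appendix

\section{Braverman's Theorem Over Any Alphabet}\label{app}

The argument is Braverman's. The only addition is a selector trick of Blais,
O'Donnell and Wimmer~\cite{BOW}, also used in~\cite[Section~4]{FYYZ}. We quote
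two facts about Boolean circuits of constant depth $\Delta$ and size at most
$S\ge2$.

\begin{fact}[\cite{LMN}]\label{fact:lmn}
The Fourier weight of such a circuit above level $t$ is at most
$S^{O(1)}2^{-\Omega(t^{1/\Delta})}$.
\end{fact}

\begin{fact}[{\cite[Lemma~8 and Proposition~9]{Braverman}};
see {\cite[Lemma~9]{HS}}]\label{fact:poly}
Let $G$ be such a circuit, $\nu$ a distribution on its inputs, and
$0<\delta<1/2$. For some $e=(\log(S/\delta))^{O(\Delta)}$ there are a real
polynomial $f$ of degree at most $e$, with $|f|\le2^e$ on Boolean inputs, and a
circuit $Q$ of depth $\Delta+3$ and size $(S\log(1/\delta))^{O(1)}$, such that
$\Pr_\nu[Q=1]\le\delta$ and $f=G$ wherever $Q=0$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:braverman}]
Say that a function on $\Sigma^L$ has \emph{degree} at most $t$ if it is a sum
of functions of at most $t$ coordinates each. Norms refer to the uniform
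distribution. Assume $\gamma<1$ and put $\delta=\gamma/7$.

Apply Fact~\ref{fact:poly} to $G$, treating its leaves as input variables. For
$\nu$ take the law of the leaf values under an equal mixture of $u$ and $U$.
Substituting the leaves back makes $f$ and $Q$ functions on $\Sigma^L$. Then $f$
has degree at most $\ell e$, and $Q=1$ with probability at most $2\delta$ under
each of $u$ and $U$.

We next approximate $Q$ by a function of low degree. For $a^0,a^1\in\Sigma^L$
and $z\in\bit^L$, put $Q_a(z)=Q(a_1^{z_1},\dots,a_L^{z_L})$. Each leaf now
depends on at most $\ell$ bits, so $Q_a$ has a Boolean circuit of constant depth
and size $(2^\ell S)^{O(1)}$. Let $Q=\sum_{T\subseteq[L]}Q^{=T}$ be the
orthogonal (Efron--Stein) decomposition~\cite[Chapter~8]{OD}.

Take $a^0,a^1$ uniform and independent, and take uniform $\rho$-correlated
strings $z,z'$. In each coordinate, the two selected words use the same letter
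with probability $(1+\rho)/2$, and independent letters otherwise. Computing
$\E[Q_a(z)Q_a(z')]$ in two ways gives
\[
 \E_a\sum_T\rho^{|T|}\,\widehat{Q_a}(T)^2
 =\sum_T\Bigl(\frac{1+\rho}2\Bigr)^{|T|}\|Q^{=T}\|_2^2 .
\]
Add up the coefficients of $\rho^i$ for $i>t$ on both sides. On the right, each
$T$ with $|T|>2t$ contributes at least $\frac12\|Q^{=T}\|_2^2$. Hence
\[
 \sum_{|T|>2t}\|Q^{=T}\|_2^2\le2\E_a\sum_{|T|>t}\widehat{Q_a}(T)^2 .
\]
By Fact~\ref{fact:lmn}, for some $t=(\ell\log S)^{O(1)}$ the function
$\tilde Q=\sum_{|T|\le2t}Q^{=T}$ satisfies $\|Q-\tilde Q\|_2\le\delta2^{-e}$.

Put $R=1-f\cdot(1-\tilde Q)$. Then $R=1$ wherever $G=Q=0$. Also, $R$ is within
$\delta$ in norm of $1-f\cdot(1-Q)$, which is the indicator of the event that
$G=0$ or $Q=1$. Finally, $R^2$ has degree at most $2(\ell e+2t)$, and this is at
most $k$ if $c$ is large enough. Therefore
\[
 \Pr[G(u)=0]\le2\delta+\E R(u)^2=2\delta+\E R(U)^2\le\Pr[G(U)=0]+7\delta .
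 \qedhere
\]
\end{proof}

\end{document}
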